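\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\vc}{\operatorname{vec}}

\title{Optimal Bootstrap Accuracy for Policy Gradient in Noisy Linear Quadratic Reinforcement Learning over Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence set for a learned control policy is useful only if its coverage is close to the nominal level. For policy gradient (PG) in noisy linear quadratic reinforcement learning over a horizon $T$, Pan et al.\ gave a bootstrap error bound of order $n^{-1/4}\log n$ after $n$ iterations, for one stage and known dynamics. The best rate we know of for averaged stochastic approximation is $n^{-1/2}$. We add a small randomized correction to the averaged PG estimator and prove that a Gaussian multiplier bootstrap then has error $O(Tn^{-(q-2)/2})$ whenever the gradient samples have $q>2$ moments. The bound holds in total variation, jointly over all stages, and for model-free zeroth-order PG. It needs no density or Cram\'er condition. The exponent of $n$ is minimax optimal for every $q$. The correction can be tuned to leave the asymptotic covariance and the leading-order sampling cost unchanged. With a stabilizing initial policy the constants do not depend on $T$. Under sub-Gaussian noise the error is then at most $T\exp(-n^{1/36})$ for large $n$, so the horizon may exceed every power of $n$.
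\end{abstract}

\section{Introduction}

A controller learned from random episodes is itself random, and anyone who deploys it needs to know how far it may be from the optimal one. Linear quadratic reinforcement learning (LQ RL) is a natural place to study this question. Its cost is a nonconvex function of the policy, yet policy gradient (PG) methods are known to find the optimum, even when they see only the costs of episodes \cite{fazel,hambly}.

Pan, Lu, Wang, Li, Jiang and Kong \cite{pan} studied inference for Polyak--Ruppert averaged PG over a finite horizon $T$. Their main non-asymptotic result \cite[Theorem 5.14]{pan} bounds the Kolmogorov distance between the sampling law and an online bootstrap law by $O(n^{-1/4}\log n)$. It concerns the gain at one stage and assumes known dynamics. They regard $n^{-1/2}$ as the optimal rate and leave the model-free case open.

This raises three questions. How small can the error be made without widening the confidence sets to first order? Can that accuracy be reached from cost observations alone? Can it be reached for the whole policy, whose dimension grows with $T$? We answer all three. Our approach is to fix a simple bootstrap law and to adjust the estimator, by an asymptotically negligible amount, until its error has that law.

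\subsection{Main Contribution}

\begin{enumerate}
\item We construct a corrected PG estimator whose bootstrap error is $O(Tn^{-(q-2)/2})$ when the gradient samples have $q>2$ moments (Theorem \ref{thm:main}). The supremum runs over all Borel sets of policies, and both model-based and model-free gradients are covered. For fixed $T$ the rate beats $n^{-1/4}$ when $q>5/2$ and beats $n^{-1/2}$ when $q>3$. For Gaussian noise it beats every power of $n$.
\item The displayed factor $T$ is the only dependence on the horizon when the initial policy is stabilizing. The dynamics may vary with time, so the number of unknown parameters also grows with $T$. This gives simultaneous bands for horizons far larger than $n$ (Corollaries \ref{cor:cover} and \ref{cor:gauss}).
\item The exponent is sharp. No model-free confidence limit with root-$n$ precision has a worst-case coverage error of smaller order than $n^{-(q-2)/2}$ (Theorem \ref{thm:lower}).
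\end{enumerate}

These results concern a modified procedure. We add a short warm-up, a projection and a randomized correction to PG, and we use Gaussian multipliers. We do not claim a better bound for the unmodified bootstrap recursion of \cite{pan}. Theorem \ref{thm:asym} shows that, at each stage, our estimator is within $o_p(n^{-1/2})$ of the averaged PG iterate.

Section \ref{sec:problem} states the problem and Section \ref{sec:pg} describes the gradient samples. Section \ref{sec:method} gives the procedure, Section \ref{sec:theory} states the results, and Section \ref{sec:end} concludes. All proofs are in the appendix.

\subsection{Related Work}

Inference for averaged stochastic approximation starts from the central limit theorem of Polyak and Juditsky \cite{pj}. Zeroth-order versions appear in \cite{chen,jin}, and Wang and Janson \cite{wj} give asymptotic inference for adaptive LQ control. The online multiplier bootstrap is due to Fang, Xu and Yang \cite{fang}. Table \ref{tab} lists the non-asymptotic bounds closest to ours. Without a correction, a Gaussian approximation of the average cannot in general beat $n^{-1/2}$, even for linear recursions \cite[Proposition 2.3]{but26}. Nonlinearity adds an error of order $n^{1/2-\gamma}$ for step sizes $\ell^{-\gamma}$ \cite{belo}.

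\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Setting & Sets & Error\\
\midrule
Samsonov et al.\ \cite{sam} & linear recursion & convex & $n^{-1/4}$\\
Pan et al.\ \cite{pan} & LQ RL, model-based, one stage & orthants & $n^{-1/4}$\\
Sheshukova et al.\ \cite{she} & strongly convex, $1/2<\gamma<1$ & convex & $n^{1/2-\gamma}$\\
Butyrin et al.\ \cite{but25,but26} & linear recursion & convex & up to $n^{-1/2}$\\
This paper (corrected estimator) & LQ RL, model-free, all stages & Borel & $Tn^{-(q-2)/2}$\\
\bottomrule
\end{tabular}
\caption{Bootstrap error bounds. Logarithmic factors in earlier work are omitted.}\label{tab}
\end{table}

For smooth functions of i.i.d.\ means in fixed dimension, Edgeworth corrections and bootstrap iteration give higher-order accuracy under Cram\'er's condition \cite{as,hall}. Another line of work gives intervals for a mean that never undercover and have the Gaussian limiting width \cite{rw,mr}. We need to control both undercoverage and overcoverage, for a nonlinear target of growing dimension.

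Several of our tools come from elsewhere. Sampling from the positive part of an unbiased signed density is the method of Lou, Bresler and Pananjady \cite{lou}, who use it to turn known location families into Gaussian ones. Our signed density combines the product in McLeish's martingale central limit theorem \cite{mcleish} with the Poisson estimator of an exponential \cite{beskos}. We remove bias with a branching representation in the tradition of McKean \cite{mckean,htt}; a multilevel approach to unbiased optimization is in \cite{bgp}. The warm-up is Hewer's policy iteration \cite{hewer}, called Gauss--Newton PG in \cite{fazel}. Exponential decay of sensitivities across stages is a known feature of optimal control \cite{na}. The lower bound quantifies the contamination argument of Bahadur and Savage \cite{bs}.

\section{Problem formulation}\label{sec:problem}

The state $x_t\in\R^d$ and the control $u_t\in\R^p$ follow
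\[
x_{t+1}=A_tx_t+B_tu_t+\omega_t,\qquad u_t=-K_tx_t,\qquad t=0,\dots,T-1 .
\]
Put $k=dp$, $\theta_t=\vc K_t\in\R^k$ and $\theta=(\theta_0,\dots,\theta_{T-1})$. An episode with randomness $\zeta=(x_0,\omega_0,\dots,\omega_{T-1})$ has cost
\[
c(\theta;\zeta)=\sum_{t=0}^{T-1}\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big)+x_T^\top Q_Tx_T .
\]
We want confidence sets for the minimizer $\theta^\star$ of $\mathcal C(\theta)=\E\,c(\theta;\zeta)$. The model of \cite{pan} is the case in which $A_t$, $B_t$ and the law of $\omega_t$ do not depend on $t$.

\begin{assumption}[Model]\label{a:model}
The vectors $x_0,\omega_0,\dots,\omega_{T-1}$ are independent and $\E\omega_t=0$. For some $\Lambda\ge1$ and all $t$, we have $\|A_t\|,\|B_t\|\le\Lambda$, and the symmetric matrices $Q_t$, $R_t$, $\E x_0x_0^\top$, $\E\omega_t\omega_t^\top$ have eigenvalues in $[\Lambda^{-1},\Lambda]$.
\end{assumption}

\subsection{Preliminaries}

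We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the $L^q$ norm, and $|\theta|_\infty=\max_t|\theta_t|$. The $i$th scalar coordinate of $\theta$ is $\theta[i]$, and $t(i)$ is the stage it belongs to. The $\mathcal N(0,V)$ density is $\varphi_V$.

For a policy $\theta$, let $L_t=A_t-B_tK_t$ and $\Phi_{s,t}=L_{s-1}\cdots L_t$, with $\Phi_{t,t}=I$. Define $P_T=Q_T$ and
\[
P_t=Q_t+K_t^\top R_tK_t+L_t^\top P_{t+1}L_t,\quad
D_t=R_t+B_t^\top P_{t+1}B_t,\quad K_t^+=D_t^{-1}B_t^\top P_{t+1}A_t .
\]
Write $\theta_t^+=\vc K_t^+$, $\langle Z\rangle_t=Z^\top D_tZ$ and $g_t=\nabla_{\theta_t}\mathcal C$. A tilde or a star marks the same quantities for a policy $\tilde\theta$ or for $\theta^\star$. The following identities are standard \cite{fazel,hambly}.

\begin{lemma}[Cost difference and gradient]\label{lem:id}
For all policies $\theta,\tilde\theta$,
\begin{align}
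Q_t+\tilde K_t^\top R_t\tilde K_t+\tilde L_t^\top P_{t+1}\tilde L_t&=P_t+\langle \tilde K_t-K_t^+\rangle_t-\langle K_t-K_t^+\rangle_t,\label{eq:sq}\\
\tilde P_t-P_t&=\sum_{s=t}^{T-1}\tilde\Phi_{s,t}^\top\big(\langle \tilde K_s-K_s^+\rangle_s-\langle K_s-K_s^+\rangle_s\big)\tilde\Phi_{s,t}.\label{eq:diff}
\end{align}
Moreover, $g_t(\theta)=H_t(\theta)(\theta_t-\theta_t^+)$ with $H_t(\theta)=2\,\E[x_tx_t^\top]\otimes D_t\succeq2\Lambda^{-2}I$. The policy $\theta^\star$ is the only real zero of $g=(g_t)_t$.
\end{lemma}

\begin{assumption}[Initial policy]\label{a:init}
The initial policy $\theta^{\rm in}$ satisfies $\max_t\|P_t\|\le\Lambda$.
\end{assumption}

For fixed $T$, every initial policy satisfies this after $\Lambda$ is enlarged. For time-invariant dynamics, a constant gain $K$ such that $A-BK$ has spectral radius below one satisfies it with $\Lambda$ independent of $T$.

Put $\rho=1-1/(8\Lambda^2)$ and $r_0=1/(12\Lambda^4)$. Let $\mathcal K$ be the set of real policies with $\max_t\|P_t\|\le2\Lambda$. Let $\mathcal S\subset\mathbb C^{Tk}$ be the set of complex policies within $|\cdot|_\infty$-distance $r_0$ of a point of $\mathcal K$. Complex policies are used only to bound coefficients of polynomials.

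\begin{lemma}[Uniform stability]\label{lem:stab}
On $\mathcal S$ we have $\|K_t\|\le2\Lambda$ and $\|\Phi_{s,t}\|\le\sqrt2\Lambda\rho^{s-t}$ for all $s\ge t$.
\end{lemma}

\section{Policy gradient for LQ RL}\label{sec:pg}

A gradient sample at stage $t$ is a vector $G_t(\theta;\xi)$ with mean $g_t(\theta)$. We consider the two samples of \cite{pan}. Either may be replaced by an average of a fixed number of independent copies. Samples at different stages and iterations are independent.

\subsection{Model-based gradient samples}

When the dynamics are known, take $\xi=\zeta$ and
\[
G_t(\theta;\xi)=2\vc\{(D_tK_t-B_t^\top P_{t+1}A_t)\,x_tx_t^\top\}.
\]
This vanishes identically at $\theta^\star$, because $D_t^\star K_t^\star=B_t^\top P_{t+1}^\star A_t$. For the same reason, the noise vector in \cite[Assumption 5.12]{pan}, read with $P_{t+1}=P^\star_{t+1}$, is zero, so its covariance cannot be positive definite as assumed there. Our results need no such condition, but their main content lies in the model-free case.

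\subsection{Zeroth-order gradient samples}

When only costs are observed, let $U$ be uniform on $[-r,r]^k$, added to block $t$. Take $\xi=(\zeta,U)$ and
\[
G_t(\theta;\xi)=\frac3{r^2}\{c(\theta+U;\zeta)-c(\theta;\zeta)\}\,U .
\]
This is exactly unbiased, since $\mathcal C(\theta+U)-\mathcal C(\theta)=g_t^\top U+\frac12U^\top H_tU$ and $U$ is symmetric. Like the online multiplier bootstrap, our procedure evaluates one sample at several policies; see, however, Remark \ref{rem:replay}.

In both cases the Polyak--Ruppert covariance at stage $t$ is
\[
\Sigma_t=(H_t^\star)^{-1}\,\E\big[G_t(\theta^\star;\xi)G_t(\theta^\star;\xi)^\top\big]\,(H_t^\star)^{-1}.
\]
It is positive definite in the model-free case, because $\E[G_t(\theta^\star;\xi)\mid U]=\frac{3}{2r^2}(U^\top H_t^\star U)U$.

\subsection{Dependence on distant stages}

For $q\ge2$, let $M_q$ be the smallest $M\ge1$ such that
\begin{equation}\label{eq:M}
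\|G_t(\theta;\xi)\|_q\le M,\qquad \|\partial_iG_t(\theta;\xi)\|_q\le M\rho^{|t(i)-t|}\qquad\text{for all }t,\ i\text{ and }\theta\in\mathcal S .
\end{equation}

\begin{lemma}[Horizon-free moments]\label{lem:mom}
Let $\mu_{2q}=\max\{\|x_0\|_{2q},\max_t\|\omega_t\|_{2q}\}$. For both gradient samples, $M_q\le C\mu_{2q}^2$, where $C$ depends only on $d,p,\Lambda,r$.
\end{lemma}

Both samples are polynomials of degree at most two in each coordinate of $\theta$. Hence
\[
G_t(\theta+w;\xi)=\sum_{\alpha\in\{0,1,2\}^{Tk}}G_{t,\alpha}(\theta;\xi)\,w^\alpha .
\]
Call $|\alpha|=\sum_i\alpha_i$ the degree of $\alpha$ and $h_t(\alpha)=\max\{|t(i)-t|:\alpha_i>0\}$ its range, with $h_t(0)=0$. The linear and quadratic coefficients of a quadratic $\psi$ in one variable are $\frac12\{\psi(1)-\psi(-1)\}$ and $\frac12\{\psi(1)+\psi(-1)\}-\psi(0)$. Applying this in each coordinate with $\alpha_i>0$ gives $G_{t,\alpha}$ exactly from at most $2^{|\alpha|}$ evaluations of $G_t(\cdot\,;\xi)$. So these coefficients are available in the model-free setting.

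\section{Statistical inference for policy gradient}\label{sec:method}

The procedure has a tuning parameter $\eps\in(0,1)$. Set
\[
n_0=\lceil\eps^2n\rceil,\qquad n_1=\lceil1/\eps\rceil,\qquad b=\lceil\eps^{-8}\rceil,\qquad n'=\lfloor(1+\eps^2)n\rfloor .
\]

\paragraph{Warm-up.} Start at $\theta^{\rm in}$ and repeat the following step $n_1$ times. At each stage, use $n_0$ fresh samples to average the constant term of $G_t(\theta+w;\xi)$ and its coefficients linear in $w_t$. This gives estimates $\hat g_t$ and $\hat H_t$; a singular $\hat H_t$ is replaced by $I$. Then replace all $\theta_t$ simultaneously by $\theta_t-\hat H_t^{-1}\hat g_t$.

Call the result $\theta^0$. From $n_0$ further samples per stage at $\theta^0$, compute
\[
\Gamma_t=\hat H_t^{-1},\qquad
\hat\Sigma_t=\frac1{n_0}\sum_{j=1}^{n_0}\Gamma_tG_t(\theta^0;\xi_j)G_t(\theta^0;\xi_j)^\top\Gamma_t^\top,\qquad
V_t=[\hat\Sigma_t]+5\eps I .
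\]
Here $[\cdot]$ rounds each entry to the nearest multiple of $\eps/k$, which changes the matrix by at most $\eps/2$ in norm. Let $V=\operatorname{diag}(V_0,\dots,V_{T-1})$, and let $\mathcal F_0$ be the $\sigma$-field of the warm-up.

\paragraph{Removing the bias.} The Newton point $\theta_t-\Gamma_tg_t(\theta)$ misses $\theta_t^\star$ by a remainder that depends on all stages. Algorithm \ref{alg:root} estimates this remainder without bias. It uses the fact that $w=\theta^\star-\theta$ solves the polynomial equations $w_t=w_t-\Gamma_tg_t(\theta+w)$.

\begin{algorithm}[H]
\caption{$\textsc{Root}(t,\theta)$}\label{alg:root}
\begin{enumerate}\itemsep0pt
\item Draw $b$ fresh samples. Let $\hat a_{t,\alpha}$ be the coefficients of $w\mapsto w_t-b^{-1}\Gamma_t\sum_{l=1}^bG_t(\theta+w;\xi_l)$. Only the one or two coefficients used below are computed.
\item Draw a degree $j\ge1$ with probability $4^{-j}$, and $j=0$ otherwise. Independently draw a range $h\ge0$ with probability $1/\{(h+1)(h+2)\}$. Let $\mathcal I_t(j,h)$ be the set of $\alpha\in\{0,1,2\}^{Tk}$ with this degree and range.
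\item If $j=0$ or $\mathcal I_t(j,h)$ is empty, set $\mathcal R=0$. Otherwise draw $\alpha$ uniformly from $\mathcal I_t(j,h)$ and write $w^\alpha=w[i_1]\cdots w[i_j]$. Let $X^{(1)},\dots,X^{(j)}$ be the first outputs of independent calls $\textsc{Root}(t(i_1),\theta),\dots,\textsc{Root}(t(i_j),\theta)$. Set
\[
\mathcal R=\varpi_t(\alpha)\,\hat a_{t,\alpha}\,X^{(1)}[i_1]\cdots X^{(j)}[i_j],\qquad \varpi_t(\alpha)=4^j(h+1)(h+2)\,\#\mathcal I_t(j,h).
\]
\item Return $X=\hat a_{t,0}+\mathcal R$, indexed by the coordinates of block $t$, and $\mathcal R$.
\end{enumerate}
\end{algorithm}

A call has at most $4/9$ children on average and itself uses at most $2b$ evaluations on average. The recursion therefore terminates almost surely, and its expected cost is at most $4b$ evaluations for every $T$.

\paragraph{Correction and bootstrap.} Algorithm \ref{alg:main} runs PG and records, at each iteration, an unbiased observation $Y_t^\ell$ of $\theta_t^\star-\theta_t^0$. From these it builds a signed density $f_t$. The idea is that $f_t$ is Gaussian on average and has very little negative mass, so a draw from its positive part is almost exactly Gaussian.

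\begin{algorithm}[H]
\caption{Corrected policy gradient with bootstrap}\label{alg:main}
\begin{enumerate}\itemsep0pt
\item Run the warm-up. Let $\Pi_t$ be the projection on the ball of radius $\eps^3$ around $\theta^0_t$. Draw independent Poisson variables $N_0,\dots,N_{T-1}$ with mean $n$.
\item For $\ell=1,\dots,n'$ and each $t$, draw $G_t^\ell=G_t(\theta^{\ell-1};\xi_t^\ell)$. With probability $\eps^9$, let $\mathcal R_t^\ell$ be the second output of $\textsc{Root}(t,\theta^{\ell-1})$; otherwise let $\mathcal R_t^\ell=0$. All draws are independent. Set
\[
\theta_t^\ell=\Pi_t(\theta_t^{\ell-1}-\eta_\ell G_t^\ell),\qquad
Y_t^\ell=\theta_t^{\ell-1}-\theta_t^0-\Gamma_tG_t^\ell+\eps^{-9}\mathcal R_t^\ell .
\]
\item Independently for each $t$, draw $Z_t\in\R^k$ from the density proportional to $(f_t)_+$, where
\[
f_t=\prod_{\ell\le N_t\wedge n'}\big(1-n^{-1/2}\,Y_t^\ell\cdot\nabla\big)\,\varphi_{V_t}.
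\]
Output $\hat\theta=\theta^0+Z/\sqrt n$.
\item Generate bootstrap replicates $\theta'$ with $\sqrt n(\theta'-\hat\theta)\sim\mathcal N(0,V)$.
\end{enumerate}
\end{algorithm}

Step 3 is well defined because $\int f_t=1$. For $n\ge\eps^{-2}$, the expected number of evaluations of gradient samples is at most $(1+C\eps)nT$ with $C=C(k)$, against $nT$ for plain PG.

Step 4 is a Gaussian multiplier bootstrap with a small added noise. Block $t$ of $\sqrt n(\theta'-\hat\theta)$ has the law of $n_0^{-1/2}\sum_j(W_j-1)\Gamma_tG_t(\theta^0;\xi_j)$, with independent $W_j\sim\mathcal N(1,1)$, plus an independent $\mathcal N(0,V_t-\hat\Sigma_t)$ vector. We write $\PP^*$ for probability conditional on Steps 1--3.

\section{Theoretical properties}\label{sec:theory}

Assumptions \ref{a:model} and \ref{a:init} hold throughout. Unless stated otherwise, positive constants $c,C,c_1,C_1,\eps_0$ depend only on $d$, $p$, $\Lambda$ and an upper bound for $M_2$. They do not depend on $T$, $n$, $q$ or $\eps$.

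\begin{assumption}[Moments and tuning]\label{a:q}
For some $q>2$, we have $M_q<\infty$ and $\eps\le\eps_0/(qM_q)$, where $\eps_0$ is a sufficiently small constant.
\end{assumption}

By Lemma \ref{lem:mom}, $M_q$ is finite if the initial state and the noise have $2q$ moments. They may be skewed or discrete.

\subsection{Asymptotic theory}

We first compare $\hat\theta$ with the Polyak--Ruppert average $\bar\theta=n^{-1}\sum_{\ell=0}^{n-1}\theta^\ell$.

\begin{theorem}[First-order equivalence]\label{thm:asym}
Let $\eta_\ell=\eta_1\ell^{-\gamma}$ with $\gamma\in(1/2,1)$, and let $\eps=1/\log n$. Suppose that $d,p,\Lambda$ and a bound on $M_q$ are fixed for some $q>2$, and that $T=O(n^a)$ with $a<q/2-1$. Then, uniformly in $t$,
\[
\sqrt n(\bar\theta_t-\theta_t^\star)=\Xi_t+o_p(1),\qquad \sqrt n(\hat\theta_t-\bar\theta_t)=o_p(1),
\]
where $\Xi_t=-n^{-1/2}\sum_{\ell=1}^n(H_t^\star)^{-1}G_t(\theta^\star;\xi_t^\ell)$. In particular, for a fixed problem both estimators are asymptotically normal with covariance $\Sigma_t$.
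\end{theorem}

Here uniformity means that $\max_t\PP(|\text{remainder at stage }t|>x)\to0$ for every $x>0$.

\subsection{Non-asymptotic validation of the bootstrap}

Put
\[
\Delta_n=T\,\eps^{-8q}\,n^{-(q-2)/2}.
\]

\begin{theorem}[Bootstrap error in total variation]\label{thm:main}
Let Assumption \ref{a:q} hold, for either gradient sample and any step sizes. For every $n$ there is an event $\mathcal E\in\mathcal F_0$ with $\PP(\mathcal E)\ge1-\Delta_n/2$ on which
\begin{equation}\label{eq:V}
\Sigma_t+4\eps I\preceq V_t\preceq\Sigma_t+6\eps I\qquad\text{for all }t,
\end{equation}
and
\begin{equation}\label{eq:main}
\sup_{\mathcal D\subset\R^{Tk}\ \mathrm{Borel}}\Big|\PP^*\big(\sqrt n(\theta'-\hat\theta)\in\mathcal D\big)-\PP\big(\sqrt n(\hat\theta-\theta^\star)\in\mathcal D\mid\mathcal F_0\big)\Big|\le\frac{\Delta_n}2 .
\end{equation}
\end{theorem}

A fixed small $\eps$ gives the rate $Tn^{-(q-2)/2}$ with no logarithm, and inflates the covariance by at most $6\eps I$. The choice $\eps=1/\log n$ requires no knowledge of $q$ or of the problem and removes the inflation in the limit. It costs a factor $(\log n)^{8q}$.

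\begin{corollary}[Confidence sets]\label{cor:cover}
Let Assumption \ref{a:q} hold. Let $\Psi:\R^{Tk}\to\R$ be a measurable statistic, possibly depending on $V$, whose law under $\mathcal N(0,V)$ has no atoms. Let $\Psi_{(j)}$ be the $j$th smallest value of $\Psi(\sqrt n(\theta'-\hat\theta))$ among $\mathcal B$ independent replicates. Then
\[
\Big|\PP\big(\Psi(\sqrt n(\hat\theta-\theta^\star))\le\Psi_{(j)}\big)-\frac j{\mathcal B+1}\Big|\le\Delta_n .
\]
\end{corollary}

For example, $\Psi(z)=\max_i|z[i]|/\sqrt{V_{ii}}$ gives a band for all entries of all gains. A finite number of replicates adds no coverage error.

\begin{corollary}[Light tails and long horizons]\label{cor:gauss}
Suppose that $\mu_{2q}\le\Lambda\sqrt q$ for all $q\ge2$, and take $\eps=n^{-1/18}$. For $n\ge n_*(d,p,\Lambda,r)$, Theorem \ref{thm:main} and Corollary \ref{cor:cover} hold with $\Delta_n$ replaced by $T\exp(-n^{1/36})$.
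\end{corollary}

Gaussian and bounded noise satisfy this condition for a suitable $\Lambda$. For a fixed problem we can also remove the conditioning in \eqref{eq:main}, which gives a statement of the same form as \cite[Theorem 5.14]{pan}.

\begin{corollary}[Unconditional form]\label{cor:uncond}
Fix a problem with $M_q<\infty$, $q>2$. For all but countably many $\eps\le\min\{1/T,\eps_0/(qM_q)\}$ there is $C'$, independent of $n$, such that with probability at least $1-C'n^{-(q-2)/2}$,
\[
\sup_{\mathcal D\ \mathrm{Borel}}\Big|\PP^*\big(\sqrt n(\theta'-\hat\theta)\in\mathcal D\big)-\PP\big(\sqrt n(\hat\theta-\theta^\star)\in\mathcal D\big)\Big|\le C'n^{-(q-2)/2}.
\]
\end{corollary}

As written, Step 3 stores all the $Y_t^\ell$. This can be avoided at no cost in the rate.

\begin{proposition}[Online version]\label{prop:online}
Let Assumption \ref{a:q} hold and fix an integer $J>q+1$. Each $f_t$ can be replaced by an explicit function of $V_t$ and the running sums $\sum_{\ell\le N_t\wedge n'}(Y_t^\ell)^{\otimes j}$, $j\le J$. This adds at most $C'Tn^{-(q-2)/2}$ to the bound \eqref{eq:main}, where $C'$ may also depend on $J,q,\eps$.
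\end{proposition}

\begin{remark}[One evaluation per episode]\label{rem:replay}
For fixed $T$, every cost evaluation may use a new episode. The gradient samples and the finite-difference coefficients remain unbiased. There are finitely many $\alpha$, so \eqref{eq:M} and the coefficient bound \eqref{eq:coef} below hold with $C(T)\mu_{2q}^2$ in place of $M_q$. Shared episodes are used only for these two bounds. The results therefore persist, with constants depending on $T$.
\end{remark}

\subsection{Optimality of the rate}

Let $\mathcal P_q$ be the class of problems with $T=d=p=1$, $x_0=B_0=Q_0=Q_1=R_0=1$, $|A_0|\le1$, $\E\omega_0=0$, $\E\omega_0^2\ge1$ and $\|\omega_0\|_q\le\sqrt q+2$. Here $\theta^\star=A_0/2$, and the zeroth-order sample is
\[
G_0(\theta;\xi)=6r^{-2}U^2(2\theta+U-A_0-\omega_0).
\]
With $\theta^{\rm in}=0$, both $\Lambda$ and $M_q$ are bounded over $\mathcal P_q$. For fixed small $\eps$, Theorem \ref{thm:main} thus gives confidence limits with root-$n$ precision and coverage error $O(n^{-(q-2)/2})$, uniformly over $\mathcal P_q$.

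\begin{theorem}[Lower bound]\label{thm:lower}
Fix $q>2$, $\beta\in(0,1)$ and $\kappa\ge1$. Let $\hat u_n$ be a possibly randomized upper confidence limit computed from the states and costs of $N$ episodes, each of which may be run under any number of policies. Suppose that $N$ is determined by the auxiliary randomness and that $\E N\le\kappa n$. Suppose also that $\PP(\sqrt n|\hat u_n|\le\kappa)\ge1/2$ when $A_0=0$ and $\omega_0\sim\mathcal N(0,1)$. Then, for all large $n$,
\[
\sup_{\mathcal P_q}\big|\PP(\theta^\star\le\hat u_n)-\beta\big|\ge c(q,\kappa)\,n^{-(q-2)/2}.
\]
\end{theorem}

\section{Conclusion}\label{sec:end}

For model-free PG in finite-horizon LQ RL, the best attainable coverage accuracy is set by the tails of the gradient samples. With $q$ moments the optimal order is $n^{-(q-2)/2}$. A corrected estimator attains it in total variation for the whole policy, and under a stabilizing start the horizon costs only a factor $T$.

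The lower bound concerns the exponent of $n$ over problems with bounded $M_q$. We do not claim that the factor $T$, the $2q$ noise moments in Lemma \ref{lem:mom}, or the exponent $1/36$ are optimal. The constants are large and we report no experiments, so the results describe attainable rates and not performance at moderate $n$. It remains open whether a similar bound holds when a single episode supplies the gradient samples of all stages.

\appendix

\section{Structure of the control problem}

\begin{proof}[Proof of Lemma \ref{lem:id}]
Completing the square in $\tilde K_t$ gives \eqref{eq:sq}. Subtracting the left side of \eqref{eq:sq} from $\tilde P_t$ leaves $\tilde L_t^\top(\tilde P_{t+1}-P_{t+1})\tilde L_t$, and iterating gives \eqref{eq:diff}.

As a function of $K_t$, the cost $\mathcal C$ equals $\operatorname{tr}(\E[x_tx_t^\top]P_t)$ plus a constant. Neither $x_t$ nor $P_{t+1}$ depends on $K_t$, so \eqref{eq:sq} gives the gradient. Both $\E[x_tx_t^\top]$ and $D_t$ dominate $\Lambda^{-1}I$. Finally, $g=0$ means $K_t=K_t^+$ for all $t$. This determines a unique policy by backward induction, and \eqref{eq:diff} shows that it is optimal.
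\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
Let $\theta\in\mathcal K$. From $K_t^\top R_tK_t\preceq P_t$ we get $\|K_t\|\le\sqrt2\Lambda$. Also $L_t^\top P_{t+1}L_t\preceq P_t-Q_t\preceq(1-\frac1{2\Lambda^2})P_t$, so
\[
\|P_{t+1}^{1/2}L_tP_t^{-1/2}\|\le1-1/(4\Lambda^2).
\]
Keep the $P_t$ fixed and move each $K_t$ by at most $r_0$. The norm grows by at most $\sqrt2\Lambda^2r_0\le1/(8\Lambda^2)$, so it stays at most $\rho$. Multiply over stages and use $\Lambda^{-1}I\preceq P_t\preceq2\Lambda I$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
Write $\mu=\mu_{2q}$ and $z_\tau=(x_\tau,u_\tau)$, with $u_T=0$. The bound $\|\Phi_{s,t}\|\le C\rho^{s-t}$ holds on $\mathcal S$. It also holds after one block is shifted by at most $r\sqrt k$, since at most one factor changes. Hence $\|z_\tau\|_{2q}\le C\mu$.

Let $s=t(i)\le s'=t(j)$. We have $\partial_jx_\tau=-\Phi_{\tau,s'+1}B_{s'}(\partial_jK_{s'})x_{s'}$ for $\tau>s'$, and $\partial_jx_\tau=0$ otherwise. Applying $\partial_i$ replaces $x_{s'}$ by $\partial_ix_{s'}$. Therefore
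\[
\|\partial_jz_\tau\|_{2q}\le C\mu\rho^{\tau-s'}\one\{\tau\ge s'\},\qquad
\|\partial_i\partial_jz_\tau\|_{2q}\le C\mu\rho^{\tau-s}\one\{\tau\ge s'\}.
\]
The cost is a sum of quadratic forms in the $z_\tau$ with bounded matrices. H\"older's inequality gives $\|\partial_jc\|_q\le C\mu^2$ and $\|\partial_i\partial_jc\|_q\le C\mu^2\rho^{s'-s}$. The model-free claim follows from $G_t=3r^{-2}U\int_0^1U\cdot\nabla_{\theta_t}c(\theta+vU;\zeta)\,dv$.

For the model-based sample, expand $P_{t+1}=\sum_{\tau>t}\Phi_{\tau,t+1}^\top(Q_\tau+K_\tau^\top R_\tau K_\tau)\Phi_{\tau,t+1}$, where the control term is absent at $\tau=T$. This gives $\|P_{t+1}\|\le C$ and $\|\partial_iP_{t+1}\|\le C\rho^{t(i)-t}\one\{t(i)>t\}$. Combine these with the bounds on $x_t$ and $\partial_ix_t$.
\end{proof}

\begin{lemma}[Local estimates]\label{lem:local}
Put $r_1=r_0/\sqrt k$. For $\theta\in\mathcal K$ and $q\ge2$,
\begin{equation}\label{eq:coef}
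\|G_{t,\alpha}(\theta;\xi)\|_q\le M_q\,\rho^{h_t(\alpha)}r_1^{-|\alpha|}.
\end{equation}
The Jacobian of $g$ at $\theta^\star$ is $\operatorname{diag}(H_t^\star)$. If $\delta=\theta-\theta^\star$ is real and $|\delta|_\infty\le c$, then $\theta\in\mathcal K$ and
\begin{align}
\|G_t(\theta;\xi)-G_t(\theta^\star;\xi)\|_2&\le C\textstyle\sum_s\rho^{|s-t|}|\delta_s|,\label{eq:lip}\\
|\partial_ig_t(\theta)-\partial_ig_t(\theta^\star)|&\le C\rho^{|t(i)-t|}|\delta|_\infty,\label{eq:hess}\\
|g_t(\theta)-H_t^\star\delta_t|&\le C\textstyle\big(\sum_s\rho^{|s-t|/2}|\delta_s|\big)^2.\label{eq:rem}
\end{align}
\end{lemma}

\begin{proof}
For $\alpha=0$, \eqref{eq:coef} is part of \eqref{eq:M}. Otherwise choose $i$ with $\alpha_i>0$ and $|t(i)-t|=h_t(\alpha)$. Then $\alpha_iG_{t,\alpha}$ is a Taylor coefficient of $\partial_iG_t$ of degree $|\alpha|-1$. The polydisc of radius $r_1$ around $\theta$ lies in $\mathcal S$. Cauchy's formula and Minkowski's inequality give \eqref{eq:coef}.

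Identity \eqref{eq:diff}, taken around $\theta^\star$, shows that for every real policy
\begin{equation}\label{eq:quad}
P_t-P_t^\star\succeq\Lambda^{-1}(K_t-K_t^\star)^\top(K_t-K_t^\star).
\end{equation}
In particular $\|P_t^\star\|\le\Lambda$, by Assumption \ref{a:init}. If $|\delta|_\infty\le r_0$, the same identity and Lemma \ref{lem:stab} give $\|P_t-P_t^\star\|\le C|\delta|_\infty^2$. So $\theta\in\mathcal K$ for small $\delta$, and $\theta_t^+-\theta_t^\star=O(|\delta|^2_\infty)$. The form of the Jacobian follows from $g_t=H_t(\theta_t-\theta_t^+)$.

Integrating \eqref{eq:M} along the segment from $\theta^\star$ to $\theta$ gives \eqref{eq:lip}. The function $z\mapsto\partial_ig_t(\theta^\star+z\delta/|\delta|_\infty)$ is bounded by $M_2\rho^{|t(i)-t|}$ on the complex disc $|z|\le r_0$, so the Schwarz lemma gives \eqref{eq:hess}. By \eqref{eq:coef}, $|\partial_i\partial_jg_t|\le C\rho^{|t(i)-t|/2}\rho^{|t(j)-t|/2}$ on the segment. Taylor's formula gives \eqref{eq:rem}.
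\end{proof}

\section{The warm-up}

From now on we use Assumption \ref{a:q} in the form $CqM_q\le1/\eps$, which holds for any given constant $C$ once $\eps_0$ is small. We also use three standard inequalities.
\begin{itemize}\itemsep0pt
\item For $q\ge2$, the average of $a$ i.i.d.\ copies of $X$ is within $C\sqrt{q/a}\,\|X\|_q$ of its mean in $L^q$ \cite{rio}.
\item Real martingale differences satisfy $\E|\sum_\ell X_\ell|^s\le2\sum_\ell\E|X_\ell|^s$ for $1\le s\le2$ \cite{vbe}.
\item If real martingale differences satisfy $|X_\ell|\le y$ and $\sum_\ell\E_{\ell-1}X_\ell^2\le v$, then $\PP(\sum_\ell X_\ell\ge x)\le\{ev/(xy)\}^{x/y}$ \cite{freedman}.
\end{itemize}
Here $\E_{\ell-1}$ is expectation given the past.

\begin{lemma}[Sums of squares]\label{lem:sq}
Let $Y^1,\dots,Y^a\in\R^k$ be adapted, with $\E_{\ell-1}|Y^\ell|^q\le m^q$, $m\ge1$ and $q>2$. For $0<x\le1$,
\[
\PP\Big(\Big\|\sum_{\ell\le a}\big(Y^\ell Y^{\ell\top}-\E_{\ell-1}Y^\ell Y^{\ell\top}\big)\Big\|>xa\Big)\le(Cqm^2/x)^q\,a^{1-q/2}.
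\]
\end{lemma}

\begin{proof}
It suffices to treat one entry $X_\ell$ of $Y^\ell Y^{\ell\top}$. It satisfies $\E_{\ell-1}|X_\ell|^{q/2}\le m^q$. If $q\le4$, use the second inequality with $s=q/2$ and Markov's inequality.

If $q>4$, replace $X_\ell$ by $X_\ell\one\{|X_\ell|\le y\}$ with $y=xa/(2q)$. Some term changes with probability at most $\pi=am^qy^{-q/2}$. This is within the claimed bound, and we may assume $\pi\le1$. The conditional means change by at most $y\pi\le xa/2$ in total. The centred truncated terms are bounded by $2y$ and have total conditional variance at most $am^4$. By the third inequality, their sum exceeds $xa/2$ in absolute value with probability at most $2\{2eqm^4/(x^2a)\}^{q/2}$.
\end{proof}

\begin{lemma}[Warm-up error]\label{lem:warm}
Let $0<v\le\eps^4$. With probability at least $1-T(v\eps^3)^{-q}n^{1-q/2}$, for all $t$,
\[
|\theta_t^0-\theta_t^\star|+\|\Gamma_t-(H_t^\star)^{-1}\|+\|\hat\Sigma_t-\Sigma_t\|\le C\big(v+\rho^{n_1}\one\{n_1<T\}\big).
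\]
\end{lemma}

\begin{proof}
Suppose the current policy lies in $\mathcal K$. At a given stage, $\hat g_t$ or $\hat H_t$ deviates from its mean by more than $v$ with conditional probability at most
\[
\{C\sqrt qM_q/(v\sqrt{n_0})\}^q\le(v\eps^2)^{-q}n^{-q/2}.
\]
By Lemma \ref{lem:sq}, the final average of $G_tG_t^\top$ does so with probability at most $(v\eps^2)^{-q}(\eps^2n)^{1-q/2}$. Summing over the $T$ stages and $n_1+1$ rounds gives at most the stated failure probability. We work on the event that no such deviation occurs at a policy in $\mathcal K$.

Consider one step from $\theta\in\mathcal K$ to $\tilde\theta$. By Lemma \ref{lem:id}, $|\tilde\theta-\theta^+|_\infty\le Cv\le r_0$. By \eqref{eq:diff}, passing from $\theta$ to $\theta^+$ does not increase any $P_t$. Hence $\theta^+\in\mathcal K$ and $\tilde\theta\in\mathcal S$. Now \eqref{eq:diff} and Lemma \ref{lem:stab} give
\[
\tilde P_t\preceq P_t-\langle K_t-K_t^+\rangle_t+Cv^2I .
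\]
Since $Cn_1v^2\le\Lambda$, all warm-up policies stay in $\mathcal K$, by induction. Applying \eqref{eq:sq} with $K_t^\star$ in place of $\tilde K_t$, we obtain
\[
\tilde P_t-P_t^\star\preceq L_t^{\star\top}(P_{t+1}-P_{t+1}^\star)L_t^\star+Cv^2I .
\]
Iterate this over the $n_1$ steps, using Lemma \ref{lem:stab} at $\theta^\star$ and $P_T=P_T^\star$. At $\theta^0$ it gives $\|P_t-P_t^\star\|\le C(v^2+\rho^{2n_1}\one\{n_1<T\})$. The bound on $\theta^0$ follows from \eqref{eq:quad}. The other two bounds follow from \eqref{eq:hess} and \eqref{eq:lip}.
\end{proof}

Let $\mathcal E$ be the event of this lemma with $v=\eps^4$. Then $\PP(\mathcal E^c)\le T\eps^{-7q}n^{1-q/2}\le\Delta_n/2$. Since $\rho^{n_1}\le\eps^4$ for small $\eps$, on $\mathcal E$ we have \eqref{eq:V} and, for all $t$ and $\ell$,
\begin{equation}\label{eq:E}
|\theta^0-\theta^\star|_\infty\le\eps^3/2,\qquad\|\Gamma_t-(H_t^\star)^{-1}\|\le\eps^3,\qquad|\theta^\ell-\theta^\star|_\infty\le2\eps^3 .
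\end{equation}

\section{Unbiased observations of the optimal policy}

\begin{lemma}[Branching estimator]\label{lem:root}
Fix a warm-up outcome in $\mathcal E$ and a policy with $|\theta-\theta^\star|_\infty\le2\eps^3$. The second output of $\textsc{Root}(t,\theta)$ satisfies
\[
\E\mathcal R=\theta_t^\star-\theta_t+\Gamma_tg_t(\theta),\qquad\|\mathcal R\|_q\le C\eps^6 .
\]
\end{lemma}

\begin{proof}
We first bound the weights. At most $k(2h+1)$ coordinates lie within range $h$ of stage $t$. So for every $y>0$,
\[
\#\mathcal I_t(j,h)\,y^j\le(1+y+y^2)^{k(2h+1)}.
\]
Choose $y$ with $(1+y+y^2)^{2k}=\rho^{-1/2}$. For $\alpha$ of degree $j\ge1$ and range $h$, this gives
\begin{equation}\label{eq:weight}
\varpi_t(\alpha)\,\rho^hr_1^{-j}\le C^j .
\end{equation}

Let $a_{t,\alpha}=\E\hat a_{t,\alpha}$. By \eqref{eq:coef} and $C\sqrt{q/b}\,M_q\le\eps^3$, we have $\|\hat a_{t,\alpha}-a_{t,\alpha}\|_q\le\eps^3\rho^hr_1^{-j}$. Next, $|a_{t,0}|\le C\eps^3$ by \eqref{eq:lip}. For degree one, \eqref{eq:hess}, \eqref{eq:E} and the block diagonal form of the Jacobian give $|a_{t,\alpha}|\le C\eps^3\rho^h$. For higher degrees, \eqref{eq:coef} with $q=2$ gives $|a_{t,\alpha}|\le C\rho^hr_1^{-j}$. With \eqref{eq:weight}, there is a constant $C_1$ such that
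\[
\|\hat a_{t,0}\|_q\le C_1\eps^3,\qquad
\varpi_t(\alpha)\|\hat a_{t,\alpha}\|_q\le\begin{cases}C_1\eps^3,&j=1,\\ C_1^j,&j\ge2.\end{cases}
\]

Cut the recursion at a finite depth by letting the deepest calls return zero. Suppose the outputs of the children have $L^q$ norm at most $x=2C_1\eps^3$. Given $\alpha$, the factors of $\mathcal R$ are independent. Hence
\[
\|\mathcal R\|_q\le\max\Big\{C_1\eps^3x,\ \sup_{j\ge2}(C_1x)^j\Big\}\le C\eps^6\le C_1\eps^3,
\]
and $\|X\|_q\le x$. By induction these bounds hold at every depth and stage. The tree is finite almost surely, so Fatou's lemma extends them to the full recursion.

Let $\chi_t$ be the mean of the first output at stage $t$. Each $\alpha\ne0$ is chosen with probability $1/\varpi_t(\alpha)$. By independence,
\[
\chi_t=\sum_\alpha a_{t,\alpha}\chi^\alpha=\chi_t-\Gamma_tg_t(\theta+\chi)\qquad\text{for all }t .
\]
Since $\Gamma_t$ is invertible, $g(\theta+\chi)=0$. Lemma \ref{lem:id} gives $\chi=\theta^\star-\theta$. Subtracting $a_{t,0}=-\Gamma_tg_t(\theta)$ finishes the proof.
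\end{proof}

Condition on a warm-up outcome in $\mathcal E$. For the analysis, continue Step 2 for all $\ell\ge1$. Given the past, the vectors $Y_0^\ell,\dots,Y_{T-1}^\ell$ are independent. Put $\vartheta=\theta^\star-\theta^0$. Lemma \ref{lem:root}, \eqref{eq:lip} and \eqref{eq:E} give
\begin{equation}\label{eq:Y}
\E_{\ell-1}Y_t^\ell=\vartheta_t,\qquad
\E_{\ell-1}\big|Y_t^\ell+(H_t^\star)^{-1}G_t(\theta^\star;\xi_t^\ell)\big|^2\le C\eps^3,\qquad
\E_{\ell-1}|Y_t^\ell|^q\le m^q,
\end{equation}
with $m=C\eps^{-3}$. Indeed, $\eps^{-9}\mathcal R_t^\ell$ has second moment at most $\eps^{-18}\cdot\eps^9\cdot C\eps^{12}$ and $L^q$ norm at most $C\eps^{-3}$. The middle bound implies
\begin{equation}\label{eq:cov}
\|\E_{\ell-1}Y_t^\ell Y_t^{\ell\top}-\Sigma_t\|\le C\eps^{3/2}\le\eps .
\end{equation}

\section{The signed density is almost positive}

\begin{lemma}[Negative mass]\label{lem:pos}
Let $S$ be a symmetric $k\times k$ matrix with $\|S\|\le C$. Let $y_1,\dots,y_N\in\R^k$ satisfy $W:=S-\sum_jy_jy_j^\top\succeq\frac\eps2I$, and put $y_{\max}=\max_j|y_j|$. Define
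\[
f=\prod_j(1-y_j\cdot\nabla)\varphi_S,\qquad f^\circ(z)=(\det W)^{1/2}f\Big(\sum_jy_j+W^{1/2}z\Big).
\]
There is $c_1\in(0,1/2)$ such that, if $y_{\max}\le c_1\eps^{3/2}$, then
\[
|f^\circ(z)|\le Ce^{-|z|},\qquad\int f_-\le C\exp(-c\eps^3/y_{\max}^2).
\]
\end{lemma}

\begin{proof}
If there is no nonzero $y_j$, then $f$ is a Gaussian density and there is nothing to prove. Otherwise put $v_j=W^{-1/2}y_j$, $S^\circ=I+\sum_jv_jv_j^\top$ and $\kappa=\max_j|v_j|+\sum_j|v_j|^3$. Since $\sum_j|v_j|^2\le C/\eps$, we have $\kappa\le C\eps^{-3/2}y_{\max}$. So $\kappa$ is as small as we wish when $c_1$ is small. Put $L=1/(8\kappa)\ge1$.

Integration by parts gives, for $\lambda\in\mathbb C^k$,
\[
\int e^{\lambda\cdot z}f^\circ(z)\,dz=e^{\lambda^\top S^\circ\lambda/2}\prod_j(1+\lambda\cdot v_j)e^{-\lambda\cdot v_j}.
\]
For real $|\lambda|\le L$ we have $|\lambda\cdot v_j|\le1/8$, so the right side is positive. Write it as $e^{\psi(\lambda)}$, and put $v_j^\lambda=v_j/(1+\lambda\cdot v_j)$. Then $\psi(0)=0$, $\nabla\psi(0)=0$, and the Hessian of $\psi$ is $W_\lambda=S^\circ-\sum_jv_j^\lambda v_j^{\lambda\top}$. Since $|1-(1+x)^{-2}|\le3|x|$ for $|x|\le1/8$, we get $\|W_\lambda-I\|\le3L\kappa<1/2$. Hence $|\lambda|^2/4\le\psi(\lambda)\le|\lambda|^2$.

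Fourier inversion of $e^{\lambda\cdot z}f^\circ(z)$ gives
\begin{equation}\label{eq:inv}
f^\circ(z)=\frac{e^{\psi(\lambda)-\lambda\cdot z}}{(2\pi)^k}\int_{\R^k}\exp\Big\{\ii s\cdot(\nabla\psi(\lambda)-z)-\tfrac12s^\top W_\lambda s+\sum_j\phi(s\cdot v_j^\lambda)\Big\}\,ds,
\end{equation}
where $\phi(x)=\log(1+\ii x)-\ii x-x^2/2$. For real $x$ we have $\operatorname{Re}\phi(x)\le0$. Also $|\phi(x)|\le|x|^3/3$, because $\phi'(x)=-\ii x^2/(1+\ii x)$. Therefore $\exp\{\sum_j\phi(s\cdot v_j^\lambda)\}$ has modulus at most one and real part at least $1-\kappa|s|^3$.

Let $|z|<L/4$. The function $\psi(\lambda)-\lambda\cdot z$ vanishes at $0$ and is positive on the sphere $|\lambda|=L$. So it has an interior minimum, where $\nabla\psi(\lambda)=z$. For this $\lambda$, the integral in \eqref{eq:inv} is real and is at least $\int e^{-s^\top W_\lambda s/2}(1-\kappa|s|^3)\,ds>0$. Thus $f^\circ>0$ on $\{|z|<L/4\}$.

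For any $z$, \eqref{eq:inv} gives $|f^\circ(z)|\le Ce^{a^2-a|z|}$ for all $0\le a\le L$. Taking $a=1$ proves the first claim. Taking $a=L/8$ gives $|f^\circ(z)|\le Ce^{-L|z|/16}$ on $\{|z|\ge L/4\}$. The integral over this set is at most $Ce^{-L^2/128}$, which proves the second claim.
\end{proof}

\section{Proofs of the non-asymptotic results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have already shown \eqref{eq:V} and bounded $\PP(\mathcal E^c)$. We may assume $\Delta_n\le2$, which forces $\sqrt n\ge\eps^{-8}/2$. Condition on a warm-up outcome in $\mathcal E$. We must bound the total variation distance between the law of $Z$ and $\mathcal N(\sqrt n\vartheta,V)$. We use twice that $e^{-x}\le(q/x)^{q/2}$ for $x>0$.

\emph{Step 1: truncation that preserves the mean.} Let $\tau=c_1\eps^{3/2}\sqrt n/2$, so that $\tau\ge m$. The vector $e_t^\ell=\E_{\ell-1}[Y_t^\ell\one\{|Y_t^\ell|>\tau\}]$ satisfies $|e_t^\ell|/\tau\le(m/\tau)^q\le1$. Using new independent randomness, define
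\[
\tilde Y_t^\ell=Y_t^\ell\one\{|Y_t^\ell|\le\tau\}+\begin{cases}\tau e_t^\ell/|e_t^\ell|&\text{with probability }|e_t^\ell|/\tau,\\0&\text{otherwise.}\end{cases}
\]
Given the past, these vectors are independent across $t$, and
\[
\E_{\ell-1}\tilde Y_t^\ell=\vartheta_t,\quad|\tilde Y_t^\ell|\le2\tau,\quad\E_{\ell-1}|\tilde Y_t^\ell|^q\le(2m)^q,\quad\PP(\tilde Y_t^\ell\ne Y_t^\ell)\le2(m/\tau)^q .
\]
Put $y_t^\ell=\tilde Y_t^\ell/\sqrt n$, so that $|y_t^\ell|\le c_1\eps^{3/2}$.

\emph{Step 2: an exactly unbiased signed density.} Realize $N_t$ as the number of points in $[0,n]$ of a unit-rate Poisson process with arrival times $0=\varsigma_t^0<\varsigma_t^1<\cdots$. These processes are independent of one another and of everything else. Include $\varsigma_t^\ell$ in the filtration at step $\ell$.

Fix $s_0,\dots,s_{T-1}\in\R^k$ and put $a_t=\ii s_t\cdot\vartheta_t/\sqrt n$. Define
\[
\mathsf M_t^\ell=\exp\big\{-\tfrac12s_t^\top V_ts_t+a_t(n-\varsigma_t^\ell\wedge n)\big\}\prod_{j\le\ell\wedge N_t}(1+\ii s_t\cdot y_t^j).
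\]
If $h=n-\varsigma_t^{\ell-1}\le0$, then $\mathsf M_t^\ell=\mathsf M_t^{\ell-1}$. Otherwise, integrating over the next exponential waiting time gives
\[
\E_{\ell-1}\big[\mathsf M_t^\ell/\mathsf M_t^{\ell-1}\big]=(1+a_t)\int_0^he^{-(1+a_t)x}\,dx+e^{-(1+a_t)h}=1 .
\]
These ratios are conditionally independent across $t$.

Let $\sigma_t$ be the first $\ell$ such that $\ell>N_t$ or $\sum_{j\le\ell}y_t^jy_t^{j\top}\not\preceq V_t-\eps I$. It is a finite stopping time, so $\prod_t\mathsf M_t^{\ell\wedge\sigma_t}$ is a martingale. One summand has norm at most $\eps/2$, and hence
\begin{equation}\label{eq:gap}
V_t-\sum_{j\le\sigma_t\wedge N_t}y_t^jy_t^{j\top}\succeq\tfrac\eps2I .
\end{equation}
Since $|1+\ii x|\le e^{x^2/2}$, the martingale has modulus at most one. Therefore
\begin{equation}\label{eq:unb}
\E\prod_t\mathsf M_t^{\sigma_t}=\prod_t\exp\big\{\ii\sqrt n\,s_t\cdot\vartheta_t-\tfrac12s_t^\top V_ts_t\big\}.
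\end{equation}

As a function of $s_t$, $\mathsf M_t^{\sigma_t}$ is the Fourier transform of a function $F_t$. Namely, $F_t$ is the translate of $\prod_{j\le\sigma_t\wedge N_t}(1-y_t^j\cdot\nabla)\varphi_{V_t}$ by $(n-\varsigma_t^{\sigma_t}\wedge n)\vartheta_t/\sqrt n$. Put $F(z)=\prod_tF_t(z_t)$. Step 3 shows that $\E\int|F|<\infty$. So \eqref{eq:unb} says that $\E F$ is the $\mathcal N(\sqrt n\vartheta,V)$ density.

\emph{Step 3: the negative mass.} Let $\nu_t=\int(F_t)_-$. Since $\int F_t=1$, we have $\int|F|=\prod_t(1+2\nu_t)$. By \eqref{eq:gap} and Lemma \ref{lem:pos},
\[
\nu_t\le\lambda\sum_{j\le N_t}|y_t^j|^q,\qquad\lambda=(Cq\eps^{-3})^{q/2}.
\]
Condition on the $N_t$, and then successively on the past. Conditional independence across stages gives
\[
\E\prod_t(1+2\nu_t)\le\E\prod_t\prod_{j\le N_t}\big(1+2\lambda|y_t^j|^q\big)\le\exp\big\{2Tn\lambda(2m/\sqrt n)^q\big\}\le1+\Delta_n/2 .
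\]
For the last inequality, note that the exponent is at most $T(Cq\eps^{-9/2})^qn^{1-q/2}\le\Delta_n/4\le1/2$.

Let $F^\sharp=\prod_t(F_t)_+/(1+\nu_t)$, which is a probability density. Comparing both $F$ and $F^\sharp$ with $\prod_t(F_t)_+$ gives
\[
\int|F-F^\sharp|\le\Big\{\prod_t(1+2\nu_t)-\prod_t(1+\nu_t)\Big\}+\Big\{\prod_t(1+\nu_t)-1\Big\}=\prod_t(1+2\nu_t)-1 .
\]
Thus the law of a draw from $F^\sharp$ is within $\Delta_n/4$ of $\mathcal N(\sqrt n\vartheta,V)$ in total variation.

\emph{Step 4: comparison with the algorithm.} Let $\mathcal G$ be the event that, for every $t$,
\[
N_t\le n',\qquad\tilde Y_t^\ell=Y_t^\ell\ \text{ for all }\ell\le n',\qquad n^{-1}\sum_{\ell\le n'}Y_t^\ell Y_t^{\ell\top}\preceq V_t-\eps I .
\]
On $\mathcal G$ we have $\sigma_t=N_t+1$ and $F_t=f_t$ for all $t$. So $Z$ can be coupled with a draw from $F^\sharp$ so that the two agree on $\mathcal G$.

For each $t$, the first condition fails with probability at most $e^{-\eps^4n/3}\le\{3q/(\eps^4n)\}^{q/2}$. The second fails with probability at most $4n(m/\tau)^q$. For the third, apply Lemma \ref{lem:sq} with $a=n'$ and $x=\eps/2$. Outside an event of probability $(Cq\eps^{-7})^qn^{1-q/2}$, \eqref{eq:cov} and \eqref{eq:V} give
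\[
n^{-1}\sum_{\ell\le n'}Y_t^\ell Y_t^{\ell\top}\preceq(1+\eps^2)(\Sigma_t+\eps I)+\eps I\preceq\Sigma_t+3\eps I\preceq V_t-\eps I .
\]
Altogether $\PP(\mathcal G^c)\le T(Cq\eps^{-7})^qn^{1-q/2}\le\Delta_n/4$. With Step 3 this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cover}]
Given $\mathcal F_0$, the $\mathcal B$ vectors $\sqrt n(\theta'-\hat\theta)$ are i.i.d.\ $\mathcal N(0,V)$ and independent of $\hat\theta$. If $\sqrt n(\hat\theta-\theta^\star)$ had the same law, the rank of its statistic would be uniform on $\{1,\dots,\mathcal B+1\}$. The coverage would then be $j/(\mathcal B+1)$. The replacement costs at most $\Delta_n/2$ on $\mathcal E$, and $\PP(\mathcal E^c)\le\Delta_n/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Lemma \ref{lem:mom} gives $M_q\le Cq$. For large $n$, Assumption \ref{a:q} therefore holds with $q=c\eps^{-1/2}=cn^{1/36}$. Then $\Delta_n=Tn^{1-q/18}\le T\exp(-n^{1/36})$ for large $n$.
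\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:uncond}]
Exclude the countably many $\eps$ for which an entry of some $k\Sigma_t/\eps$ lies in $\mathbb Z+\frac12$. Rounding is then constant near each $\Sigma_t$. Since $n_1\ge T$, Lemma \ref{lem:warm} with a small fixed $v$ shows that $V$ equals the deterministic matrix $V_\infty=\operatorname{diag}([\Sigma_t]+5\eps I)$ with probability $1-O(n^{1-q/2})$. On this event the bootstrap law is $\mathcal N(0,V_\infty)$. Averaging \eqref{eq:main} over the warm-up shows that the sampling law is within $\Delta_n+\PP(V\ne V_\infty)$ of it.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:online}]
Constants here may depend on $J,q,\eps$. Fix $t$. Let $y_\ell=Y_t^\ell/\sqrt n$ for $\ell\le N_t\wedge n'$ and $W=V_t-\sum_\ell y_\ell y_\ell^\top$. If $W$ is not positive definite, replace $f_t$ by $\varphi_{V_t}$. Otherwise replace it by the function $f_J$ with Fourier transform
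\[
\exp\Big\{\ii s\cdot\sum_\ell y_\ell-\tfrac12s^\top Ws\Big\}\sum_{a=0}^J\frac{\phi_J(s)^a}{a!},\qquad
\phi_J(s)=\sum_{j=3}^J\frac{(-1)^{j-1}}j\sum_\ell(\ii s\cdot y_\ell)^j .
\]
This is a real polynomial times a Gaussian density. It integrates to one and depends only on the stated sums. The transform of $f_t$ has $e^{\phi_\infty(s)}$ in place of the sum over $a$, where $\phi_\infty(s)=\sum_\ell\phi(s\cdot y_\ell)$.

On $\mathcal E\cap\mathcal G$, Lemma \ref{lem:pos} applies and $\sum_\ell|y_\ell|^2\le C$. Taylor's formula for $\log(1+\ii x)$ on the real line gives
\[
|\phi_\infty(s)|\le Cy_{\max}|s|^3,\qquad|\phi_\infty(s)-\phi_J(s)|\le Cy_{\max}^{J-1}|s|^{J+1}.
\]
Since $\operatorname{Re}\phi_\infty\le0$, we also have $|e^{\phi_\infty}-\sum_{a\le J}\phi_\infty^a/a!|\le|\phi_\infty|^{J+1}$. Fourier inversion yields $\sup|f_t^\circ-f_J^\circ|\le Cy_{\max}^{J-1}$, in the coordinates of Lemma \ref{lem:pos}.

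Both functions are bounded by $Ce^{-|z|}$. A geometric mean of the two bounds, with weight $q/(J-1)<1$ on the first, gives $\int|f_t-f_J|\le Cy_{\max}^q$. Both positive parts have mass at least one, so the same bound holds for the distance between the normalized positive parts. Finally $\E y_{\max}^q\le2n(m/\sqrt n)^q$. Sum over $t$ and add $\PP(\mathcal G^c)$.
\end{proof}

\section{Proof of Theorem \ref{thm:asym}}

Assumption \ref{a:q} holds for large $n$, and $\Delta_n\to0$. Condition on a warm-up outcome in $\mathcal E$. Constants may now depend on $\eta_1$ and $\gamma$. All bounds are uniform in $t$.

\emph{The average.} We follow the argument of \cite{pj}. Let $\delta^\ell=\theta^\ell-\theta^\star$ and $v_\ell=\max_t\E|\delta_t^\ell|^2$. By \eqref{eq:rem}, $\E|g_t(\theta^\ell)-H_t^\star\delta_t^\ell|\le Cv_\ell$. The projection $\Pi_t$ is nonexpansive and fixes $\theta_t^\star$. Since $|\delta^\ell|_\infty\le2\eps^3$, whenever $\eta_\ell\le\Lambda^2/4$ we have
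\[
v_\ell\le(1-4\Lambda^{-2}\eta_\ell+C\eps^3\eta_\ell)v_{\ell-1}+C\eta_\ell^2\le(1-2\Lambda^{-2}\eta_\ell)v_{\ell-1}+C\eta_\ell^2 .
\]
Because $\eta_{\ell-1}-\eta_\ell=o(\eta_\ell^2)$, induction gives $v_{\ell-1}\le C\eta_\ell$.

Write $\delta_t^\ell=\delta_t^{\ell-1}-\eta_\ell(G_t^\ell-z_t^\ell)$, where $z_t^\ell$ is the effect of the projection. Then $|z_t^\ell|\le|G_t^\ell|$. By \eqref{eq:E}, $z_t^\ell=0$ unless $|\delta_t^{\ell-1}|>\eps^3/4$ or $\eta_\ell|G_t^\ell|>\eps^3/4$. Hence $\E|z_t^\ell|\le C\eps^{-6}\eta_\ell$. Summation by parts gives $\E|\sum_{\ell\le n}(\delta_t^{\ell-1}-\delta_t^\ell)/\eta_\ell|\le Cn^{\gamma/2}$. By \eqref{eq:lip}, the martingale differences $G_t^\ell-g_t(\theta^{\ell-1})-G_t(\theta^\star;\xi_t^\ell)$ have second moments at most $C\eta_\ell$. Summing the recursion over $\ell\le n$ therefore gives
\[
\E|\sqrt n(\bar\theta_t-\theta_t^\star)-\Xi_t|\le C\big(n^{(\gamma-1)/2}+\eps^{-6}n^{1/2-\gamma}+n^{-\gamma/2}\big)\to0 .
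\]

\emph{The corrected estimator.} On $\mathcal G$, whose probability tends to one,
\[
\sqrt n(\hat\theta_t-\theta_t^\star)=\Big(Z_t-\frac1{\sqrt n}\sum_{\ell\le N_t}Y_t^\ell\Big)+\frac1{\sqrt n}\sum_{\ell\le N_t}(Y_t^\ell-\vartheta_t)+\frac{N_t-n}{\sqrt n}\,\vartheta_t .
\]
The last term has $L^2$ norm at most $\eps^3$. By \eqref{eq:Y} and $\E|N_t-n|\le\sqrt n$, the middle term is within $C(\eps^{3/2}+n^{-1/4})$ of $\Xi_t$ in $L^2$.

By Lemma \ref{lem:pos}, the first term has conditional expected norm at most $C\|W_t\|^{1/2}$, where $W_t=V_t-n^{-1}\sum_{\ell\le N_t}Y_t^\ell Y_t^{\ell\top}\succ0$. With probability tending to one, $N_t\ge(1-\eps)n$. Lemma \ref{lem:sq} with $a=\lceil(1-\eps)n\rceil$ and $x=\eps$, together with \eqref{eq:V} and \eqref{eq:cov}, then gives $W_t\preceq C\eps I$ with probability tending to one. So $\sqrt n(\hat\theta_t-\theta_t^\star)=\Xi_t+o_p(1)$. \qed

\section{Proof of Theorem \ref{thm:lower}}

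In $\mathcal P_q$ we have $x_1=X+u_0$ with $X=A_0+\omega_0$. All observations from one episode are functions of $X$ and the chosen controls, and $\theta^\star=\E X/2$. So $\mathsf u=2\sqrt n\,\hat u_n$ is a function of $X_1,\dots,X_N$ and the auxiliary randomness. Let $\mathsf e$ be the supremum in the theorem and put $\bar h=2\kappa+1$.

For $|h|\le\bar h$, let $\PP_h$ be the model $X\sim\mathcal N(h/\sqrt n,1)$. Fix $\lambda\ge1$, to be chosen below, and let $\pi=(\lambda\sqrt n)^{-q}$. Let $\PP_h'$ be the model in which $\lambda\sqrt n$ is added to each $X_i$ independently with probability $\pi$. The centred jump has $L^q$ norm at most $2$, so both models lie in $\mathcal P_q$ for large $n$. Under $\PP'_h$ we have $\sqrt n\,\E X=h+\lambda n\pi$. The laws of the data under the two models differ by at most $\pi\,\E N\le\kappa n\pi$ in total variation. Hence
\[
\PP_h(\mathsf u\ge h)\le\beta+\mathsf e,\qquad\PP_h(\mathsf u\ge h+\lambda n\pi)\ge\beta-\mathsf e-\kappa n\pi,
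\]
and therefore
\begin{equation}\label{eq:lb}
\int_{-\bar h}^{\bar h}\PP_h(h\le\mathsf u<h+\lambda n\pi)\,dh\le2\bar h\,(2\mathsf e+\kappa n\pi).
\end{equation}

The likelihood ratio of $\PP_h$ to $\PP_0$ is $\exp\{hS_N/\sqrt n-h^2N/(2n)\}$, where $S_N=\sum_{i\le N}X_i$. Under $\PP_0$ we have $\E S_N^2=\E N\le\kappa n$. By Markov's inequality, the event
\[
\{|\mathsf u|\le2\kappa,\ N\le8\kappa n,\ S_N^2\le8\kappa n\}
\]
has $\PP_0$-probability at least $1/4$. On it, the likelihood ratio is at least some $c_\kappa\in(0,1]$ for all $|h|\le\bar h$. For large $n$ we have $\lambda n\pi\le1$, so on this event the interval $(\mathsf u-\lambda n\pi,\mathsf u]$ lies in $[-\bar h,\bar h]$. By Fubini's theorem, the left side of \eqref{eq:lb} is at least $c_\kappa\lambda n\pi/4$.

Choose $\lambda=16\bar h\kappa/c_\kappa$. Then \eqref{eq:lb} gives $\mathsf e\ge\kappa n\pi/2=\frac12\kappa\lambda^{-q}n^{1-q/2}$. \qed

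\end{document}
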